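# A Short Proof of Error Rate Control for Posterior-Adjusted Two-sample Inference

Claude

*Autonomous unpublished manuscript*

**Abstract:** The NAPA test of Ma, Xia and Li weights two-sample $p$-values by location and by an auxiliary statistic. Its main guarantee is asymptotic control of the false discovery rate and proportion. In this article, we give a short, self-contained proof of this guarantee. One Lindeberg inequality with relative error replaces the moderate deviation theory and the conditional normal approximation, and it permits weaker growth and correlation conditions. We also show by counterexamples that the guarantee is false as printed, and we identify additional conditions under which it holds.

*Key words and phrases:* False discovery rate; Lindeberg's method; Side information; Weighted $p$-values.

## 1. Introduction

Imaging studies often compare two groups of subjects at many locations at once. Let $\mathcal S$ be a lattice of $m$ locations, and suppose two independent samples, of total size $n=n_1+n_2$, carry information on parameters $\beta_1(s)$ and $\beta_2(s)$. The task is to test
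$$H_0(s):\ \beta_1(s)=\beta_2(s),\qquad s\in\mathcal S .$$
Let $\theta_s$ be the random indicator that $H_0(s)$ is false, and let $\mathcal S_0=\{s:\theta_s=0\}$. Each location supplies a test statistic $T_s$, an auxiliary statistic $U_s$, and the $p$-value $p_s=G(|T_s|)$, where $G=2(1-\Phi)$. The false discovery proportion (FDP) is the fraction of rejections that lie in $\mathcal S_0$. Its mean is the false discovery rate (FDR).

Weighting is a standard way to bring side information into the procedure of Benjamini and Hochberg (1995); see Genovese et al. (2006). The GAP method of Xia et al. (2020) forms weights from auxiliary statistics, and the LAWS method of Cai et al. (2022) forms them from locations. The NAPA method of Ma, Xia and Li (2025), hereafter MXL, uses both. Error rate proofs in this line of work follow Liu (2013). They combine truncation, Gaussian approximation far into the tails (Zaitsev, 1987), and bivariate normal tail estimates. MXL add a normal approximation for $T_s$ conditional on $U_s$. Our comparison is with this scheme and with the account in the main text of MXL, as we have not seen their supplement.

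In this article, we prove error rate control without these tools. There are two ideas. First, we smooth the rejection indicator with logistic noise. The resulting function has derivatives bounded by multiples of itself, so Lindeberg's replacement argument gives *relative* errors. One inequality then controls both the mean and the variance of the number of false rejections. Second, we calibrate the weights by an identity between unconditional expectations, which needs only the ordinary central limit theorem.

The main result of MXL is their Theorem 4, with Theorem 3 as its known-weight version. **Neither can be proved verbatim, because both are false as printed.** We obtain the following.

- For known weights, we prove their full conclusion under their conditions, read as in Section 4.2, plus a law of large numbers for the normalizing sum. Example 2 shows that this addition cannot be dropped.
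- The same proof covers estimated weights that are uniformly consistent, or inaccurate at sufficiently few locations.
- For their kernel estimator, their conditions do not imply consistency (Example 1). We prove consistency under a local mass condition, and deduce error rate control when the non-null statistics are also asymptotically normal and obey a weak law.

Several ingredients are borrowed. The reduction to a uniform law for the null count is in Storey et al. (2004), and the use of Chebyshev's inequality on a grid of thresholds is in Liu (2013). Eichelsbacher and Löwe (2017) apply the method of Lindeberg (1922) to ratios of exponential moments. Chernozhukov et al. (2013) exploit a related multiplicative stability of derivatives. Noise with a Lipschitz log-density is familiar from Dwork et al. (2006).

Section 2, which is independent of the main result, treats the oracle power comparison. Section 3 describes the test, Section 4 states the theory, and Section 5 gives the counterexamples. The proofs are in the Appendix, where A.1–A.3 contain the whole proof of the main theorem. Labels (C1)–(C8) refer to the arXiv version of MXL.

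## 2. Oracle Weights and Power

Suppose in this section that $p_s$ and $U_s$ are independent given $\theta_s$. Let $p_s$ be uniform under the null, with a concave differentiable distribution function $F_s$ under the alternative, and put $F_s(y)=1$ for $y\ge1$. Let $\pi^0_s=\Pr(\theta_s=1)\in(0,1)$.

At threshold $t$, LAWS rejects when $p_s\le t\pi_s^0/(1-\pi_s^0)$. Oracle NAPA replaces $\pi^0_s$ by $\Pr(\theta_s=1\mid U_s)$. Power is the expected number of true rejections, and mFDR is the expected number of false rejections divided by the expected number of all rejections. The oracle threshold of each method is the largest $t\le1$ with mFDR at most $\alpha$.

**Proposition 1.** *Let $t>0$ be the oracle threshold of LAWS. Suppose that, for every $s$, the function $g_s(x)=xF_s\{tx/(1-x)\}$ is convex on $[0,1/(1+t)]$, the function $yF_s'(y)$ is non-decreasing on $(0,1)$, and $y_s=t\pi^0_s/(1-\pi^0_s)\le1/e$. Then at threshold $t$, NAPA has no larger mFDR and no smaller power than LAWS. Its own oracle threshold is at least $t$, and so gives at least as much power.*

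This is Theorem 1 of MXL, with $y_s\le1/e$ in place of their condition involving $\varrho$. Example 3 shows that their condition is not sufficient.

## 3. The Testing Procedure

Fix $\tau,\alpha\in(0,1)$. The target of estimation is
$$\pi_\tau(s,u)=1-\frac{\Pr(p_s>\tau\mid U_s=u)}{1-\tau}.$$
For a kernel $K$ with its maximum at zero and a bandwidth matrix $H$, define
$$v_{sl}=\frac{K\{H^{-1/2}(s-l,\,U_s-U_l)\}}{K(0)},\qquad D_s=\sum_l v_{sl},\qquad D_s'=\sum_l v_{sl}\,\mathsf I(p_l>\tau).$$
The kernel estimator is $\tilde\pi_s=1-D'_s/\{(1-\tau)D_s\}$. In their implementation, MXL clip it to $[\xi,1-\xi]$ for a small $\xi>0$.

Given any estimates $\hat\pi_s$, put $\hat w_s=\hat\pi_s/(1-\hat\pi_s)$, $\hat\Pi=\sum_s\hat\pi_s$ and $R(t)=\sum_s\mathsf I(p_s/\hat w_s\le t)$. NAPA rejects $H_0(s)$ when $p_s/\hat w_s\le\hat t$, where
$$\hat t=\sup\big\{t\in[0,1]:\ t\,\hat\Pi\le\alpha\max(R(t),1)\big\}. \tag{3.1}$$
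Since $R$ is non-decreasing, the supremum is attained.

## 4. Theoretical Properties

We begin with notation. Write $L=\log m$, and take all limits as $m\to\infty$. The subscript $\theta$ denotes conditioning on $(\theta_s)_{s\in\mathcal S}$. Constants $c,C>0$ may change between occurrences, and all bounds are uniform in $s$ and $\theta$. The vector $N=(N_1,N_2)$ is standard normal.

### 4.1 Consistency of the kernel estimator

Let $M_s=\mathsf E(D_s\mid U_s)$ and $d_{sl}=\min\{1,|(s-l,U_s-U_l)|\}$. Each condition below is required for $U_s$ in a set of probability $1-o(1)$.

**(K1)** For every $l$, outside an event of conditional probability $O(1/m)$ given $U_s$,
$$|\Pr(p_l>\tau\mid U_l,U_s)-\Pr(p_s>\tau\mid U_s)|\le Cd_{sl}.$$

**(K2)** $\mathsf{Var}(D_s\mid U_s)+\mathsf{Var}(D'_s\mid U_s)\le CM_s$.

**(K3)** For some deterministic $a_m\to\infty$, we have $M_s\ge a_m$ and $\mathsf E(\sum_l v_{sl}d_{sl}\mid U_s)\le M_s/a_m$.

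Condition (K1) is the first-order form of the smoothness condition (C2). Condition (K2) follows from (C3), since the summands lie in $[0,1]$. Condition (K3) is new, and says that a typical point has many close neighbors. For the Gaussian kernel with $\mathsf{tr}(H)=o(1/L)$, its second half follows from its first, because the terms with $d_{sl}$ above any fixed positive number sum to $o(1)$.

**Proposition 2.** *Under (K1)–(K3), $\max_s\Pr\{|\tilde\pi_s-\pi_\tau(s,U_s)|>\varepsilon\}\to0$ for every $\varepsilon>0$.*

### 4.2 Asymptotic error rate control

We use the following conditions.

**(A1)** $L=o(n^{1/5})$. Given $\theta$, each $s\in\mathcal S_0$ has a constant $\mu_s$ and a vector $X_s=\sum_{k=1}^nX_{k,s}\in\mathbb R^2$ with identity covariance. The arrays $(X_{k,s})_{s\in\mathcal S_0}$ are centered and independent over $k$, with $\mathsf E_\theta\exp(c\sqrt n|X_{k,s}|)\le C$. For some $b_m=o(L^{-1/2})$,
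$$\Pr{}_\theta\Big\{\max_{s\in\mathcal S_0}|(T_s,U_s-\mu_s)-X_s|>b_m\Big\}\to0 .$$

**(A2)** For some $r_m=o(L^{-2})$ and each $s\in\mathcal S_0$, all but at most $C$ locations $l\in\mathcal S_0$ satisfy $\max_k\|\mathsf{Cov}_\theta(X_{k,s},X_{k,l})\|\le r_m/n$.

**(A3)** There are deterministic, uniformly Lipschitz functions $\pi_s:\mathbb R\to[\xi,1-\xi]$ such that, with probability tending to one, $\pi_\tau(s,U_s)=\pi_s(U_s)$ for all $s$. With $w_s=\pi_s/(1-\pi_s)$, the sum $B=\sum_{s\in\mathcal S_0}\mathsf E_\theta w_s(U_s)$ has variance $o(m^2)$.

**(A4)** There are $t_m\in(0,1]$ with $mt_m\to\infty$ such that, with probability tending to one, at least $mt_m/\alpha$ of the $p$-values are at most $\xi t_m$.

**(A5)** The sum $\Pi=\sum_s\pi_s(U_s)$ has variance $o(m^2)$.

Conditions (A1) and (A2) follow from (C5) and (C6), read conditionally on $\theta$. Indeed, the two linear statistics in (C5) are an orthogonal transformation of the two standardized group sums. Thus, for $k$ in group $d$,
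$$X_{k,s}=e_{d,s}\,Z_k(s)/\{n_d\mathsf{Var}\,Z_k(s)\}^{1/2},$$
where $Z_k(s)$ is the influence term of (C5) and $e_{1,s},e_{2,s}$ are orthonormal. A union bound gives the display in (A1). MXL assume the stronger rates $L=o(n^{1/8})$ and $r_m=O(L^{-2-\gamma})$, and an eigenvalue bound that we do not need.

Condition (A3) is (C7). We read its bounds as bounds on a function of $u$, and disregard its exceptional event in the variance requirement too.

Condition (A4) is what (C8) is meant to supply. That condition provides at least $c\sqrt L$ standardized effects of size at least $L^{1/2+\nu}$. It constrains the test only through the tacit assumption that, at those locations, $T_s$ equals the effect up to $O_P(1)$. Each such location then has $p_s\le1/m$ with probability $1-o(1)$. By Markov's inequality, (A4) holds with $t_m$ a small multiple of $\sqrt L/m$.

Condition (A5) is the one addition to (C5)–(C8).

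**Theorem 1.** *Suppose (A1)–(A5) hold. Let $\hat\pi_s\in[\xi,1-\xi]$ be any estimates such that, for every $\varepsilon>0$,*
$$\mathrm{Card}\{s:|\hat\pi_s-\pi_s(U_s)|>\varepsilon\}=o_P(mt_m). \tag{4.1}$$
*Then the procedure (3.1) satisfies*
$$\limsup \mathrm{FDR}\le\alpha,\qquad \Pr(\mathrm{FDP}\le\alpha+\epsilon)\to1\quad\text{for every }\epsilon>0 .$$

Taking $\hat\pi_s=\pi_s(U_s)$ gives the conclusion of Theorem 3 of MXL. Condition (4.1) also holds whenever $\max_s|\hat\pi_s-\pi_s(U_s)|\to0$ in probability. The estimates may depend on the data in any way, and the number of rejections may diverge arbitrarily slowly.

### 4.3 Comparison of means

When $t_m$ is constant, pointwise consistency suffices for (4.1). We show that this is the usual situation. Put $Q(y,\Delta)=\Pr\{G(|\Delta+N_1|)\le y\}$.

**(A6)** There are random variables $\Delta_s$ such that, for each fixed $y\in(0,1)$, we have $\Pr(p_s\le y)=\mathsf E\,Q(y,\Delta_s)+o(1)$, and $\sum_s\mathsf I(p_s\le y)$ has variance $o(m^2)$.

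For studentized differences of means with exponential tails, the first half is the central limit theorem, with $\Delta_s$ the standardized effect. The second half is a weak law of large numbers.

**Proposition 3.** *Conditions (A3) and (A6) imply (A4) with a constant $t_m$.*

The reason is that the bound $\pi_s\ge\xi$ forces a positive fraction of non-negligible effects, and normal shifts have unbounded likelihood ratios; compare Chi (2007).

**Corollary 1.** *Under (A1)–(A3), (A5), (A6) and (K1)–(K3), NAPA with the clipped kernel estimator satisfies both conclusions of Theorem 1.*

This is our corrected form of Theorem 4 of MXL. Without (A6), we make no claim for the kernel estimator unless (4.1) is verified.

## 5. Counterexamples

In the first two examples, the observations are Gaussian, $n_1=n_2=m^4$, $\tau=1/2$ and $\alpha=0.05$. The statistics are $T_s=(n_1/2)^{1/2}\{\bar Y_1(s)-\bar Y_2(s)\}$ and $U_s=(n_1/2)^{1/2}\{\bar Y_1(s)+\bar Y_2(s)\}$. Given $\theta$, the locations are independent and $T_s$ has mean $L\theta_s$. The noise variance is one unless stated otherwise. Conditions (C5), (C6) and (C8) hold, with no remainder in (C5).

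**Example 1** (Theorems 2 and 4 of MXL fail). Let $\mathcal S=\{1/m,\dots,1\}$, let the $\theta_s$ be independent fair coins, and let $\beta_1(s)+\beta_2(s)=2s$. Use the Gaussian kernel with $H=m^{-1/2}I_2$.

The auxiliary statistics are independent of the $p$-values, so $\pi_\tau=1/2-o(1)$ is constant. This gives (C2) and (C7), and also (A5) and (A6). Condition (C1) holds for the Gaussian kernel, and (C3) holds by independence.

The means $\mu_s$ of the $U_s$ are spaced $\sqrt2\,m$ apart. Each event $|U_s-\mu_s|>m/4$ has probability at most $2e^{-m^2/32}$. Outside these events, $v_{sl}\le e^{-m}$ for $l\ne s$. This gives the first-moment part of (C4), and its bandwidth part is immediate.

Consequently $\tilde\pi_s=1-2\,\mathsf I(p_s>1/2)+o_P(1)$ simultaneously for all $s$, so the estimator is inconsistent. With probability tending to one, every $s$ with $p_s\le1/2$ has $p_s/\hat w_s\le\alpha/2$, whether or not we clip at $\xi=10^{-5}$. There are $(3/4+o_P(1))m$ such locations and $\hat\Pi\le m$, so $\hat t\ge\alpha/2$. They are all rejected, and $(1/4+o_P(1))m$ of them are null. Hence $\mathrm{FDP}\ge1/4-o_P(1)$.

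**Example 2** (Theorem 3 of MXL fails). Split $\mathcal S$ into two equal halves. One fair coin decides which half is non-null, and the other half is null. Let $\beta_1+\beta_2=0$. At each non-null location of the first half, the noise variance is independently $1$ or $1/4$ with equal probability.

The non-null to null likelihood ratio of $U_s$ is $\ell(u)=1/2+e^{-3u^2/2}$ on the first half and $1$ on the second. Up to a uniform $o(1)$, $\pi_\tau$ is therefore $\ell/(1+\ell)\in[1/3,3/5]$ on the first half and $1/2$ on the second. Its derivative is bounded. Since $\mathsf E\,\ell(N_1)=1$, we have $B=m/2+o(m)$ for both outcomes of the coin, so (C7) holds.

Let $a=\mathsf E[\ell(N_1)/\{1+\ell(N_1)\}]$. Jensen's inequality gives $a<1/2$. Then $2\Pi/m$ tends to $1/2+a$ if the first half is null, and to $3/2-a$ otherwise.

With known weights, $\alpha/2\le\hat t\le3\alpha+o(1)$ with probability tending to one, and therefore $\hat t\,\Pi=\alpha R(\hat t)$. By the Glivenko–Cantelli theorem, there are $\hat t\,m/2+o_P(m)$ false rejections. So the FDP tends to $\alpha/(1/2+a)>\alpha$ or to $\alpha/(3/2-a)$, each with probability $1/2$, and
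$$\mathrm{FDR}\to\frac{\alpha}{1-(1/2-a)^2}>\alpha .$$

**Example 3** (Theorem 1 of MXL fails). Take $47$ locations with $F_s(y)=\sqrt y$. At $46$ of them, $\pi^0_s=1/2$ and $U_s$ is uninformative. At the last, $\pi^0_s=81/82$, and $U_s$ is uniform on $[0,64]$ under the null and on $[0,81]$ under the alternative. Its posterior odds are $64$ or $\infty$.

The ratio of expected false to expected true rejections of LAWS is proportional to $\sqrt t$ for $t\le1/81$, and equals $(23t+1/82)/(23\sqrt t+81/82)$ beyond. It is strictly increasing, so we may choose $\alpha\approx0.07$ to make the oracle threshold $t=0.01$.

The shape conditions hold, with $g_s(x)=0.1\,x^{3/2}(1-x)^{-1/2}$. For $\zeta=1/82$,
$$\frac{g_s'(1-\zeta)-g_s'(1/2)}{1-g_s'(1/2)}=\frac{37.8-0.2}{0.8}=47 .$$
Only one location has $\pi^0_s>1/2$, so the conditions of MXL hold with $\varrho=1/47$. However, at $t=0.01$ the expected false and true rejections are $(19.67,\,261.5)/82$ for LAWS and $(19.5,\,256.8)/82$ for NAPA. Thus NAPA has lower power and higher mFDR.

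## Appendix: Proofs

### A.1 A replacement inequality with relative error

**Lemma 1.** *Let $Y_1,\dots,Y_n,Y_1',\dots,Y_n'$ be independent centered vectors in $\mathbb R^d$, $d\le4$, each satisfying $\mathsf E\exp(c_0\sqrt n|Y|)\le C_0$. Let $f>0$ be three times continuously differentiable, with $\|D^jf\|\le\lambda^jf$ for $j=1,2,3$ and $\lambda\le c_0\sqrt n/2$. Then, with $C$ depending only on $c_0$ and $C_0$,*
$$\mathsf Ef\Big(\sum_kY_k\Big)\le\exp\Big\{C\lambda^2\sum_k\|\mathsf{Cov}\,Y_k-\mathsf{Cov}\,Y_k'\|+\frac{C\lambda^3}{\sqrt n}\Big\}\ \mathsf Ef\Big(\sum_kY'_k\Big).$$

*Proof.* The gradient bound gives $e^{-\lambda|y|}\le f(x+y)/f(x)\le e^{\lambda|y|}$. Hence the second-order Taylor expansion at $x$ has remainder at most $\lambda^3|y|^3e^{\lambda|y|}f(x)$. Taking expectations, the linear terms vanish and
$$\mathsf Ef(x+Y_k)-\mathsf Ef(x+Y_k')\le Cf(x)\,\eta_k,\qquad \eta_k=\lambda^2\|\mathsf{Cov}\,Y_k-\mathsf{Cov}\,Y_k'\|+\lambda^3n^{-3/2}.$$
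By Jensen's inequality, $\mathsf Ef(x+Y'_k)\ge f(x)e^{-\lambda\mathsf E|Y_k'|}\ge cf(x)$. So $\mathsf Ef(x+Y_k)\le e^{C\eta_k}\mathsf Ef(x+Y'_k)$ for every $x$. Substitute $x=\sum_{j<k}Y'_j+\sum_{j>k}Y_j$, integrate, and chain the $n$ inequalities. ∎

### A.2 The number of false rejections

For $s\in\mathcal S_0$, put $\bar w_s=\mathsf E\,w_s(\mu_s+N_2)$, with $\mu_s$ held fixed. By (A1) and Lyapunov's central limit theorem, $(T_s,U_s-\mu_s)$ converges in law to $N$, uniformly in $s$ and $\theta$. The functions $w_s$ are uniformly bounded and Lipschitz, so
$$\mathsf E_\theta w_s(U_s)=\bar w_s+o(1),\qquad \mathsf E_\theta\{w_s(U_s)\mathsf I(p_s>\tau)\}=(1-\tau)\bar w_s+o(1). \tag{A.1}$$

Let $V(t)=\sum_{s\in\mathcal S_0}\mathsf I\{p_s\le t\,w_s(U_s)\}$.

**Lemma 2.** *Assume (A1)–(A3) and $mt_m\to\infty$. For every $\varepsilon\in(0,1)$, with probability tending to one,*
$$V(t)\le t\,(B+C\varepsilon m)\quad\text{for all }t\in[t_m,2],$$
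*where $C$ does not depend on $\varepsilon$.*

*Proof.* We work conditionally on $\theta$. Since $Lr_m$ and $L^{3/2}/\sqrt n$ are both $o(1/L)$, we can choose $\Lambda$ such that
$$\Lambda/\sqrt L\to\infty,\qquad \delta_m:=\Lambda^2r_m+\Lambda^3/\sqrt n=o(1/L).$$

*Step 1: smoothing.* For $x\in\mathbb R^2$, define
$$q_s(x)=\frac{\max\{G(|x_1|),\,m^{-2}\}}{w_s(\mu_s+x_2)} .$$
For $z\ge0$, we have $G(z)\le e^{-z^2/2}$ and $-G'(z)/G(z)\le1+z$. The first bound shows that $G(z)\ge m^{-2}$ only if $z\le2\sqrt L$. The second, with (A3), then shows that $\log q_s$ is Lipschitz with a constant $\kappa\le C\sqrt L$. In particular, $\kappa b_m\to0$ and $\kappa/\Lambda\to0$.

Let $\eta\in\mathbb R^2$ have independent standard logistic coordinates, with joint density $\psi$. For $t\ge t_m$, set
$$f_{s,t}(x)=\Pr\{q_s(x+\eta/\Lambda)\le e^\varepsilon t\}=\int\mathsf I\{q_s(y)\le e^\varepsilon t\}\,\Lambda^2\psi\{\Lambda(y-x)\}\,dy .$$
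For large $m$, we have $m^{-2}\le\xi t$, so $0<f_{s,t}\le1$. The logistic density is $\sigma(1-\sigma)$, where $\sigma$ is its distribution function. Each of its derivatives is therefore the density times a polynomial in $\sigma$. Differentiating under the integral gives
$$\|D^jf_{s,t}\|\le(C\Lambda)^jf_{s,t},\qquad j=1,2,3 .$$

If $p_s\le tw_s(U_s)$, then $q_s(T_s,U_s-\mu_s)\le t$. If also $|(T_s,U_s-\mu_s)-X_s|\le b_m$, then
$$f_{s,t}(X_s)\ge\Pr\{\kappa(b_m+|\eta|/\Lambda)\le\varepsilon\}=1-o(1).$$
Thus, with probability tending to one and simultaneously for all $t\ge t_m$,
$$V(t)\le\{1+o(1)\}W(t),\qquad W(t)=\sum_{s\in\mathcal S_0}f_{s,t}(X_s). \tag{A.2}$$

*Step 2: the mean.* Take $N$ independent of $\eta$. The event $q_s(N+\eta/\Lambda)\le e^\varepsilon t$ implies
$$G(|N_1|)\le t\,w_s(\mu_s+N_2)\,e^{\varepsilon+\kappa|\eta|/\Lambda}.$$
The left side is uniform and independent of the right side. Also, $\mathsf Ee^{\kappa|\eta|/\Lambda}\to1$. Hence $\mathsf Ef_{s,t}(N)\le\{e^\varepsilon+o(1)\}t\bar w_s$.

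Apply Lemma 1 with $Y_k=X_{k,s}$ and Gaussian $Y'_k$ having the same covariances. This gives
$$\mathsf E_\theta f_{s,t}(X_s)\le\{e^\varepsilon+o(1)\}\,t\,\bar w_s\le Ct. \tag{A.3}$$
By (A.1) and $B\le Cm$, it follows that $\mathsf E_\theta W(t)\le t(B+C\varepsilon m)$ for large $m$.

*Step 3: the variance.* Consider a pair $(s,l)$ that satisfies the bound in (A2). Apply Lemma 1 in $\mathbb R^4$ to the product $f_{s,t}(x)f_{l,t}(y)$. Take $Y_k=(X_{k,s},X_{k,l})$, and let $Y'_k$ consist of independent copies of its two blocks. The covariances differ by at most $r_m/n$, so
$$\mathsf{Cov}_\theta\{f_{s,t}(X_s),f_{l,t}(X_l)\}\le(e^{C\delta_m}-1)\,\mathsf E_\theta f_{s,t}(X_s)\,\mathsf E_\theta f_{l,t}(X_l)\le C\delta_mt^2 .$$
There are at most $Cm$ other pairs. Each has covariance at most $Ct$, by (A.3) and $0<f_{l,t}\le1$. Therefore
$$\mathsf{Var}_\theta W(t)\le Cmt+C\delta_m(mt)^2 .$$

*Step 4: all thresholds.* The grid $t^{(j)}=t_me^{j\varepsilon}$, $j\ge0$, has $O(L/\varepsilon)$ points in $[t_m,2e]$. By Chebyshev's inequality, the probability that $W(t)>\mathsf E_\theta W(t)+\varepsilon mt$ at one of these points is at most
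$$\frac C{\varepsilon^2}\sum_j\Big(\frac1{mt^{(j)}}+\delta_m\Big)\le\frac C{\varepsilon^3}\Big(\frac1{mt_m}+L\delta_m\Big)\to0 .$$
With (A.2), this proves the claim on the grid. Since $V$ is non-decreasing, passing to intermediate $t$ costs a factor $e^\varepsilon$, which is absorbed into $C\varepsilon m$. ∎

### A.3 Proof of Theorem 1

We first compare $B$ with $\Pi$. Use $\pi_s=w_s(1-\pi_s)$ and the definition of $\pi_\tau$, then discard the non-null contribution and apply (A.1):
$$
\begin{aligned}
\mathsf E\,\pi_s(U_s)&=\frac{\mathsf E\{w_s(U_s)\,\mathsf I(p_s>\tau)\}}{1-\tau}+o(1)\\
&\ge\frac{\mathsf E\{w_s(U_s)\,\mathsf I(p_s>\tau,\ \theta_s=0)\}}{1-\tau}+o(1)
=\mathsf E\{w_s(U_s)\,\mathsf I(\theta_s=0)\}+o(1).
\end{aligned}
$$
The first error term covers the exceptional event in (A3), on which all the quantities remain bounded. Summing gives $\mathsf EB\le\mathsf E\Pi+o(m)$. Both sums have variance $o(m^2)$, so $B\le\Pi+o_P(m)$.

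Fix a small $\varepsilon>0$, and let $\mathcal B$ be the set in (4.1). Outside $\mathcal B$, we have $\hat w_s\le(1+C\varepsilon)w_s(U_s)$. Moreover,
$$\hat\Pi\ge\xi m,\qquad \hat\Pi\ge\Pi-\varepsilon m-\mathrm{Card}(\mathcal B)\ge B-\varepsilon m-o_P(m).$$

Since $\hat w_s\ge\xi$, condition (A4) gives $\alpha R(t_m)\ge mt_m\ge t_m\hat\Pi$, and hence $\hat t\ge t_m$, with probability tending to one. By (3.1), Lemma 2 and (4.1), with probability tending to one,
$$
\mathrm{FDP}\le\alpha\,\frac{V\{(1+C\varepsilon)\hat t\}+\mathrm{Card}(\mathcal B)}{\hat t\,\hat\Pi}
\le\alpha\,\frac{B+C\varepsilon m+o_P(m)}{\hat\Pi}\le\alpha+C\varepsilon+o_P(1).
$$
As $\varepsilon$ is arbitrary, the FDP statement follows. The FDR statement follows because $\mathrm{FDP}\le1$. ∎

### A.4 Proofs of the remaining results

*Proof of Proposition 1.* Let $x_s=\Pr(\theta_s=1\mid U_s)$, which has mean $\pi^0_s$. The probability that NAPA falsely rejects at $s$ is $\mathsf E\min(tx_s,1-x_s)\le t\pi^0_s$, and the right side is the corresponding probability for LAWS. The probabilities of a true rejection are $\mathsf Eg_s(x_s)$ and $g_s(\pi^0_s)$, respectively.

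The tangent to $g_s$ at $\pi^0_s$ lies below $g_s$ on $[0,1/(1+t)]$ by convexity. Its value at $1$ is
$$F_s(y_s)+y_sF_s'(y_s)\le F_s(y_s)+y_sF'_s(y_s)\int_{y_s}^1\frac{dy}y\le F_s(y_s)+\int_{y_s}^1F_s'(y)\,dy\le1 .$$
Since $g_s(x)=x$ on $[1/(1+t),1]$, the tangent lies below $g_s$ on all of $[0,1]$. Taking expectations gives $\mathsf Eg_s(x_s)\ge g_s(\pi_s^0)$. Summing over $s$ proves the comparison at $t$. The last assertion follows because power is non-decreasing in the threshold. ∎

*Proof of Proposition 2.* Condition on a value of $U_s$ for which (K1)–(K3) hold, and write $P_s=\Pr(p_s>\tau\mid U_s)$. Since $v_{sl}$ is a function of $(U_s,U_l)$,
$$|\mathsf E(D'_s\mid U_s)-M_sP_s|\le C\,\mathsf E\Big(\sum_lv_{sl}d_{sl}\,\Big|\,U_s\Big)+O(1)\le CM_s/a_m .$$
By (K2) and Chebyshev's inequality, $D_s/M_s-1$ and $D'_s/M_s-P_s$ tend to zero in probability, uniformly. Hence so does $D'_s/D_s-P_s$. ∎

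*Proof of Proposition 3.* By (A3), $\mathsf E\pi_\tau(s,U_s)\ge\xi-o(1)$. Equivalently,
$$\Pr(p_s\le\tau)\ge\tau+\xi(1-\tau)-o(1).$$
The function $Q(y,\Delta)$ is continuous and increasing in $|\Delta|$, with $Q(y,0)=y$. Choose $a>0$ such that $Q(\tau,a)\le\tau+\xi(1-\tau)/2$. Then (A6) gives $\Pr(|\Delta_s|\ge a)\ge c_1:=\xi(1-\tau)/3$ for large $m$.

The likelihood ratio of $|a+N_1|$ to $|N_1|$ is $e^{-a^2/2}\cosh(az)$, which tends to infinity with $z$. So $Q(y,a)/y\to\infty$ as $y\downarrow0$. Fix $t\in(0,1)$ with $c_1Q(\xi t,a)>2t/\alpha$. The number of $p$-values at most $\xi t$ then has mean at least $2mt/\alpha-o(m)$ and variance $o(m^2)$. Chebyshev's inequality gives (A4) with $t_m=t$. ∎

*Proof of Corollary 1.* By Proposition 3, we may take $t_m$ constant. Clipping cannot increase the distance to $\pi_s(U_s)\in[\xi,1-\xi]$. By Proposition 2 and (A3), the set in (4.1) therefore has expected size $o(m)$. Markov's inequality gives (4.1), and Theorem 1 applies. ∎

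## References

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57, 289–300.

Cai, T. T., Sun, W. and Xia, Y. (2022). LAWS: a locally adaptive weighting and screening approach to spatial multiple testing. *J. Amer. Statist. Assoc.* 117, 1370–1383.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41, 2786–2819.

Chi, Z. (2007). On the performance of FDR control: constraints and a partial solution. *Ann. Statist.* 35, 1409–1431.

Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. In *Theory of Cryptography*, 265–284.

Eichelsbacher, P. and Löwe, M. (2017). Lindeberg's method for moderate deviations and random summation. arXiv:1705.03837.

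Genovese, C. R., Roeder, K. and Wasserman, L. (2006). False discovery control with $p$-value weighting. *Biometrika* 93, 509–524.

Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Math. Z.* 15, 211–225.

Liu, W. (2013). Gaussian graphical model estimation with false discovery rate control. *Ann. Statist.* 41, 2948–2978.

Ma, L., Xia, Y. and Li, L. (2025). NAPA: neighborhood-assisted and posterior-adjusted two-sample inference. *Statist. Sinica* 35, 2233–2257. arXiv:2201.10043.

Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. *J. R. Stat. Soc. B* 66, 187–205.

Xia, Y., Cai, T. T. and Sun, W. (2020). GAP: a general framework for information pooling in two-sample sparse inference. *J. Amer. Statist. Assoc.* 115, 1236–1250.

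Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probab. Theory Related Fields* 74, 535–566.
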